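# When Likelihood Certifies the Higher-Order Couplings of a Neural Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many-body couplings can be extracted from any trained generative model, but a good fit need not make them correct. We prove that it does for Restricted Boltzmann Machines (RBMs) of any width with bounded squared weight per site. We assume that the context-dependent pair couplings of the data form a matrix of bounded norm, which covers local Potts Hamiltonians of any fixed order and the Sherrington–Kirkpatrick model, at every fixed temperature. The excess log-loss per site then bounds the mean error in predicted mutational effects, uniformly in the system size $N$. If the conditional probabilities of the data are bounded below, all couplings of any fixed order, evaluated on data backgrounds, are accurate outside a small fraction of sites. A similar bound holds for every latent-variable model with a factorized decoder bounded away from zero. For local Hamiltonians with bounded susceptibility, $\ell_2$-regularized maximum likelihood with enough hidden units reaches any fixed accuracy from $O(N\ln^3N)$ samples. At fixed regularization, very wide machines fail with $o(N)$ samples. We also show by example that the guarantee fails for two-hidden-layer energy networks, for RBMs without a weight bound, and for couplings evaluated on uniformly random backgrounds.

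---

*Introduction.—* Inverse Potts models are valued because their parameters can be read as interactions, such as contacts between residues of a protein [1]. Neural generative models are more expressive, and they too are used to predict mutational effects [2] and effective pair couplings [3,4]. Building on the binary case [5], Decelle, Navas Gómez and Seoane [6] gave a formula for the $n$-body couplings of any categorical model, together with an efficient way of evaluating it for Restricted Boltzmann Machines (RBMs). They recovered two- and three-body interactions in simulations. On protein data, contact prediction improved along with the test likelihood, and an $\ell_2$ penalty was needed for stable training.

Such a mapping returns the couplings of the *model*. Interpreting them as couplings of the *data* presupposes that a model with nearly optimal likelihood has nearly correct interactions. This is elementary when the Kullback–Leibler divergence $D$ between data and model is much smaller than one. In a large system, however, a small error at each site already makes $D$ extensive, $D=\delta N$. Probabilities can then be wrong by a factor $e^{\delta N}$, whereas a coupling is built from probability ratios of order one. The question is whether a small $\delta$ constrains the couplings.

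Existing results do not answer it. The variational principle says that zero relative entropy per site forces equal conditional probabilities [7]. It concerns translation-invariant models with summable potentials, and it can fail without locality [8], which a trained RBM need not have. Log-Sobolev inequalities and their discrete analogues bound $D$ by local errors [9], which is the opposite direction. Reverse log-Sobolev inequalities [10–12] compare a measure with a product or Gaussian reference, and their error term is extensive when there are order $N$ couplings of order one. Rigorous learning results use estimators designed for a prescribed family, such as pairwise models [13,14], Hamiltonians of known order [15], or RBMs that are sparse, ferromagnetic or bounded in $\ell_1$ [16]. RBM training schemes have also been analyzed for pairwise Ising targets [17].

In this work, we prove that for an RBM the likelihood per site controls the interactions, regardless of how the machine was trained. The only property of the machine that enters is the one that weight decay controls. To our knowledge, this is the first such guarantee that is uniform in system size and width. We extend it to other latent-variable models, deduce how many samples the regularized estimator of Ref. [6] needs, and show where the guarantee ends.

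*Data and Model.—* Let $p$ be a strictly positive distribution on $[q]^N$, with $q\ge2$. We write $\boldsymbol v^{i\to\mu}$ for $\boldsymbol v$ with site $i$ set to color $\mu$, and $p_i(\mu|\boldsymbol v)$ for the conditional law of site $i$ given all the others.

For $i\ne j$, let $\hat r_{ij}(\boldsymbol v)$ be the $q\times q$ matrix with entries $\ln p(\boldsymbol v^{i\to\mu,j\to\nu})$, centered so that its rows and columns sum to zero. This is the likelihood differential ratio of Ref. [6]. Together with $\hat r_{ii}=0$, these blocks form a symmetric $Nq\times Nq$ matrix $\hat r(\boldsymbol v)$. Throughout, $B\ge1$ is a number such that

$$\|\hat r(\boldsymbol v)\|_{\rm op}\le B\quad\text{for all }\boldsymbol v. \tag{1}$$

For a pairwise model, this bounds the spectral norm of the couplings. Thus $B=O(1+\beta)$ with high probability for the Sherrington–Kirkpatrick model at inverse temperature $\beta$. The fields are unrestricted, and no decay of correlations is assumed.

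We call $p$ *local* if

$$\ln p(\boldsymbol v)=\text{const}+\sum_{S\in\mathcal S}f_S(\boldsymbol v_S),$$

where $1\le|S|\le k$, each site lies in at most $d$ sets of $\mathcal S$, and $0\le f_S\le J_0$. The constants $k,d,J_0$ are arbitrary but independent of $N$. A local $p$ satisfies Eq. (1) with $B=1+qkdJ_0$, and has $p_i(\mu|\boldsymbol v)\ge\gamma:=e^{-dJ_0}/q$.

A Potts–Bernoulli RBM with parameters $\boldsymbol\Theta=\{\boldsymbol W,\boldsymbol b,\boldsymbol c\}$ has visible law $\pi=e^{g}/\mathcal Z$, where

$$g(\boldsymbol v)=\sum_i b_i^{v_i}+\sum_{a=1}^{N_{\rm h}}\varphi(y_a),\qquad y_a=c_a+\sum_iW_{ia}^{v_i},\qquad\varphi(y)=\ln(1+e^y).$$

Let $s_{ia}=\max_\mu W_{ia}^\mu-\min_\mu W_{ia}^\mu$ and $s_a^2=\sum_is_{ia}^2$. The *weight per site* and the *excess loss per site* are

$$\lambda=\frac1N\sum_as_a^2\le\frac{2\|\boldsymbol W\|^2}{N},\qquad\delta=\frac DN,\qquad D=\mathrm{KL}(p\|\pi).$$

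Here $\|\boldsymbol W\|^2$ is the sum of the squared weights. The expected test log-likelihood is $-H(p)-N\delta$, where $H$ denotes entropy.

*Effective Couplings on a Data Background.—* Given a background measure $G$, Ref. [6] defines the coupling on a set $S$ of sites by

$$J_S^{\boldsymbol\mu}[\pi;G]=\sum_{U\subseteq S}(-1)^{|S|-|U|}\,\mathbb E_{\boldsymbol u\sim G}\ln\pi\big(\boldsymbol u^{U\to\boldsymbol\mu_U}\big). \tag{2}$$

A uniform $G$ gives the zero-sum gauge. We use the *data backgrounds* $G_T$, obtained by drawing $\boldsymbol u\sim p$ and overwriting the sites in a set $T$ with independent uniform colors. For pairs, averaging over data was used in Ref. [3]. If $T$ contains a site $i\in S$ and all its neighbors, then $J_S[p;G_T]$ is exactly the true zero-sum coupling (Appendix C).

Every coupling is a combination of single-mutation effects. We therefore set $F=\ln\pi-\ln p$ and measure errors by

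$$e_i(\boldsymbol v)=\sum_{\mu,\nu}p_i(\mu|\boldsymbol v)\,p_i(\nu|\boldsymbol v)\,\big|F(\boldsymbol v^{i\to\mu})-F(\boldsymbol v^{i\to\nu})\big|,\qquad\mathcal E=\frac1N\sum_i\mathbb E_p\min(e_i,e_i^2).$$

The absolute value is taken before averaging over contexts, so interactions of all orders contribute. In particular, $\mathcal E=0$ only if $\pi=p$.

*Likelihood Controls the Couplings.—* Our main result is the following inequality.

**Theorem 1. Likelihood certificate.** *Let $p$ satisfy Eq. (1). For every RBM, with any number of hidden units and any biases,*

$$\boxed{\;\mathcal E\le144\,\epsilon^{1/4}\,(\lambda+\ln q+\epsilon)^{3/4},\qquad\epsilon=\sqrt q\,B^2\delta.\;} \tag{3}$$

Neither $N$ nor $N_{\rm h}$ appears, and the dependence on $B$ is polynomial. The next statement converts this bound into one on couplings.

**Proposition 1. Couplings of every order.** *Suppose that $p_i(\mu|\boldsymbol v)\ge\gamma$ for all $i,\mu,\boldsymbol v$. Let $\pi$ be any positive distribution, $n\ge1$ and $0<\tau\le1$. There is an exceptional set of at most $4(2/\gamma)^{2n}\tau^{-2}\mathcal EN$ sites such that*

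$$\big|J_S^{\boldsymbol\mu}[\pi;G_T]-J_S^{\boldsymbol\mu}[p;G_T]\big|\le\tau$$

*for all $\boldsymbol\mu$, whenever $|S\cup T|\le n$ and $S$ contains a site outside the exceptional set.*

This bounds both missed and spurious interactions, over all candidate sets at once. An exceptional set is unavoidable, since changing $\delta N$ local terms costs only $O(\delta N)$ in likelihood.

The proof of Theorem 1 is given in Appendices A and B, and its idea is as follows. Starting from a data configuration, we mutate a small fraction $t$ of the sites, favoring the mutations that the model overrates. If their effects added up, we would find configurations carrying more probability than normalization allows, unless $t\mathcal E\lesssim\delta$.

It remains to show that the hidden units cannot cancel this gain. Units with large weights contribute only $O(ts_a)$ each, because their inputs rarely fall in the nonlinear range. Units with small weights respond almost additively, unless the mutations push their inputs coherently in one direction. Convexity of $\varphi$ limits such pushes: a large one, or its reverse, would raise $g$ above $\ln\mathcal Z$.

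*Generic Latent-Variable Models.—* A different argument, given in Appendix D, applies whenever the visible sites are conditionally independent and noisy.

**Theorem 2. Factorized decoders.** *Let $p$ satisfy Eq. (1), and let $\pi(\boldsymbol v)=\int\rho(dh)\prod_ik_i(v_i|h)$, where $\rho$ is any probability measure and $k_i(\mu|h)\ge\kappa>0$. If $B^2\delta\le\kappa$, then*

$$\frac{\mathcal E}{16}\le\frac1N\sum_i\mathbb E_p\,\mathrm{KL}(p_i\|\pi_i)\le7\Big(\frac{B^2\delta}{\kappa}\Big)^{1/3}.$$

The middle quantity is the excess pseudo-likelihood loss per site. The theorem covers mixture models and variational autoencoders of any depth, provided the factorized decoder includes a pseudocount. It does not imply Theorem 1, because $\kappa$ can be as small as $e^{-c\sqrt N}$ for a dense RBM with $\lambda=O(1)$.

*Number of Samples.—* The regularized objective of Ref. [6] is

$$\mathcal L_\eta(\boldsymbol\Theta)=\frac1M\sum_{m=1}^M\ln\pi_{\boldsymbol\Theta}(\boldsymbol v^{(m)})-\eta\|\boldsymbol\Theta\|^2 .$$

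Let $\boldsymbol x\in\mathbb R^{Nq}$ be the one-hot encoding of $\boldsymbol v$. We define the susceptibility $\chi=\max(1,\|\mathrm{Cov}_p\,\boldsymbol x\|_{\rm op})$, which never exceeds $N$.

**Theorem 3. Sample size.** *Let $p$ be local. There is a constant $C=C(q,k,d,J_0)$ for which the following hold.*

*(a) Let $\eta,\alpha\in(0,\frac12]$ and $N_{\rm h}\ge q^kdN$. Draw $M\ge3$ independent samples, with*

$$M/\ln^3M\ge C\chi N/(\alpha\eta)^2 .$$

*With probability at least $1-\alpha$, every $\boldsymbol\Theta$ with $\mathcal L_\eta(\boldsymbol\Theta)\ge\sup\mathcal L_\eta-\eta N$ satisfies $\mathcal E\le C\eta^{1/4}\ln^2(1/\eta)$.*

*(b) Fix $\eta>0$, and let $N_{\rm h}\ge N^3$ and $M=o(N)$. For any dataset, every $\boldsymbol\Theta$ with $\mathcal L_\eta(\boldsymbol\Theta)\ge\sup\mathcal L_\eta-o(N)$ satisfies, for every background $G$,*

$$\sum_{S\in\mathcal S,\;|S|\ge2}\max_{\boldsymbol\mu}\big|J_S^{\boldsymbol\mu}[\pi;G]\big|=o(N).$$

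The proof is in Appendix E. Part (a) puts no upper limit on the width, and the interaction order affects only the constant in the sample size. For bounded $\chi$ and fixed small $\eta$, the two parts locate the onset of recovery in very wide machines at $M\approx N$, up to logarithms. Estimators that are given the order and exploit sparsity need only $O(\ln N)$ samples [15], so the linear cost belongs to this estimator.

*Good Fits with Wrong Couplings.—* Each ingredient of the guarantee matters. The following statements concern $N\to\infty$ and are proved in Appendix F.

**Theorem 4. Limits of the certificate.** *Let $p$ and $p'$ be local, with $\mathrm{Var}_p\ln(p'/p)=o(N^2)$. There are models $\pi$ with $\mathrm{KL}(p\|\pi)=o(N)$ such that, for every fixed $n$,*

$$J_S^{\boldsymbol\mu}[\pi;G_T]=J_S^{\boldsymbol\mu}[p';G_T]+o(1)$$

*uniformly over nonempty $S$ and all $T$ with $|S\cup T|\le n$. The model can be chosen in either of two classes:*

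*(a) energy networks with two hidden softplus layers, signed output weights, $O(N)$ units and squared parameter norm $O(N)$;*

*(b) RBMs with $O(N^2)$ hidden units and no weight bound.*

*Moreover, for $q=2$:*

*(c) for uniform $p$, there are RBMs with $\delta\to0$ and $\lambda\delta=O(1)$, but $\mathcal E\to1$;*

*(d) for a suitable product measure $p$ and even $N$, there are RBMs with $\lambda=O(1)$ and $D=O(1)$ that have $N/2$ pair couplings bounded away from zero when $G$ is uniform.*

By (a), a deeper energy network with the same weight budget can fit the data while displaying the interaction network of a different Hamiltonian. By (c), the sufficient condition $\delta(1+\lambda)^3\to0$ from Eq. (3) cannot be weakened to $\delta\to0$ with $\lambda\delta$ bounded. Part (d) concerns the uniform background used in Ref. [6], which evaluates the machine far from the data. It may work well in practice, but likelihood alone does not justify it.

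*Conclusions.—* For RBMs with bounded weight per site, and for latent-variable models with noisy factorized decoders, a nearly optimal likelihood per site forces nearly correct mutational effects under condition (1). This gives weight decay a role beyond stabilizing training. It also suggests a change to the extraction protocol: keep the background drawn from the data, and randomize only the neighborhood under study.

Several questions remain open. The critical power of $\lambda$ lies between one and three. Our constants are too large to give error bars for a single protein family, and evaluating $\delta$ requires an estimate of the data entropy. Finally, Theorem 3 describes near-maximizers of the objective, and we do not prove that gradient ascent finds them.

## References

1. S. Cocco, C. Feinauer, M. Figliuzzi, R. Monasson, and M. Weigt, Rep. Prog. Phys. **81**, 032601 (2018).
2. A. J. Riesselman, J. B. Ingraham, and D. S. Marks, Nat. Methods **15**, 816 (2018).
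3. J. Tubiana, S. Cocco, and R. Monasson, eLife **8**, e39397 (2019).
4. C. Feinauer, B. Meynard-Piganeau, and C. Lucibello, PLOS Comput. Biol. **18**, e1010219 (2022).
5. A. Decelle, C. Furtlehner, A. de J. Navas Gómez, and B. Seoane, SciPost Phys. **16**, 095 (2024).
6. A. Decelle, A. de J. Navas Gómez, and B. Seoane, *Inferring Higher-Order Couplings with Neural Networks*, arXiv:2501.06108.
7. O. E. Lanford and D. Ruelle, Commun. Math. Phys. **13**, 194 (1969); H.-O. Georgii, *Gibbs Measures and Phase Transitions* (de Gruyter, 1988), Chap. 15.
8. C. Külske, A. Le Ny, and F. Redig, Ann. Probab. **32**, 1691 (2004).
9. F. Koehler, A. Heckett, and A. Risteski, arXiv:2210.00726.
10. R. Eldan, Geom. Funct. Anal. **28**, 1548 (2018).
11. R. Eldan and M. Ledoux, arXiv:1903.07093.
12. F. Augeri, arXiv:1903.08021.
13. Y. Dagan, C. Daskalakis, N. Dikkala, and A. V. Kandiros, arXiv:2004.09370.
14. G. Chandrasekaran and A. Klivans, arXiv:2411.11174.
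15. A. Klivans and R. Meka, arXiv:1706.06274; L. Hamilton, F. Koehler, and A. Moitra, arXiv:1705.11107.
16. G. Bresler, F. Koehler, A. Moitra, and E. Mossel, arXiv:1805.10262; S. Goel, A. Klivans, and F. Koehler, arXiv:2007.12815.
17. Y. Khoo and J. Pan, arXiv:2612.05267.
18. S. Chatterjee, Ann. Statist. **35**, 1931 (2007).
19. L. Younes, Appl. Math. Lett. **9**(3), 109 (1996).
20. M. Rudelson and R. Vershynin, Commun. Pure Appl. Math. **61**, 1025 (2008).
21. M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, 1991).

## Appendix A: Two Estimates for the Data Distribution

We write $|\cdot|$ for the Euclidean norm, $\mathbf 1_\mu$ for the basis vectors of $\mathbb R^q$, and $\operatorname{osc}z=\max_\mu z^\mu-\min_\mu z^\mu$. Note that $(\operatorname{osc}z)^2\le2|z|^2$. We also set $K=q^{1/4}B$, so that $\epsilon=K^2\delta$.

Let $\psi_i(\boldsymbol v)\in\mathbb R^q$ be the vector $\big(\ln p(\boldsymbol v^{i\to\mu})\big)_\mu$, centered to have zero sum. It does not depend on $v_i$, and $p_i(\mu|\boldsymbol v)\propto e^{\psi_i^\mu}$. By the definition of $\hat r$,

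$$\psi_i(\boldsymbol v^{j\to\nu})-\psi_i(\boldsymbol v^{j\to\nu'})=\hat r_{ij}(\boldsymbol v)(\mathbf 1_\nu-\mathbf 1_{\nu'}). \tag{A1}$$

The first estimate says that hiding a few sites barely changes the conditional laws. Conditioning on all but a sparse set of sites was used for pairwise models in Ref. [13].

**Lemma 1. Masking.** *Let $I$ contain each site independently with probability $t$, and let $\boldsymbol v^I$ be $\boldsymbol v$ with the sites of $I$ set to color 1. For every $\boldsymbol v$,*

$$\mathbb E_I\sum_{i\in I}\mathrm{KL}\big(p_i(\cdot|\boldsymbol v)\,\|\,p_i(\cdot|\boldsymbol v^I)\big)\le\tfrac12B^2t^2N. \tag{A2}$$

*Consequently,*

$$\mathbb E_I\,H(\boldsymbol v_I|\boldsymbol v_{I^c})\le t\sum_i\mathbb E_pH(p_i)+\tfrac12B^2t^2N. \tag{A3}$$

*Proof.* Take two configurations $\boldsymbol v,\boldsymbol v'$ with encodings $\boldsymbol x,\boldsymbol x'$. Let $\boldsymbol u$ have independent coordinates, equal to $v'_j$ with probability $\tau$ and to $v_j$ otherwise. By Eq. (A1), the stacked vector $\psi=(\psi_i)_i$ satisfies

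$$\frac{d}{d\tau}\mathbb E\,\psi(\boldsymbol u)=\mathbb E\,\hat r(\boldsymbol u)(\boldsymbol x'-\boldsymbol x).$$

Hence $|\psi(\boldsymbol v')-\psi(\boldsymbol v)|\le B|\boldsymbol x'-\boldsymbol x|$. For $z_i=\psi_i(\boldsymbol v^I)-\psi_i(\boldsymbol v)$, this gives $\sum_i|z_i|^2\le2B^2|I|$.

By Hoeffding's lemma, the $i$th divergence in Eq. (A2) is at most $(\operatorname{osc}z_i)^2/8\le|z_i|^2/4$. Since $z_i$ does not depend on whether $i\in I$, the left side of Eq. (A2) is at most $\frac t4\mathbb E_I\sum_i|z_i|^2\le\frac12B^2t^2N$.

For Eq. (A3), observe that $p_i(\cdot|\boldsymbol v^I)$ depends only on $\boldsymbol v_{I^c}$. Therefore $H(\boldsymbol v_I|\boldsymbol v_{I^c})\le-\sum_{i\in I}\mathbb E_p\ln p_i(v_i|\boldsymbol v^I)$. Each term equals $\mathbb E_pH(p_i)$ plus the expectation of the corresponding divergence in Eq. (A2). ∎

The second estimate follows the exchangeable-pair method of Ref. [18]. Fix vectors $w_i\in\mathbb R^q$, and set $s_i=\operatorname{osc}w_i$ and $s^2=\sum_is_i^2$. Define

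$$\bar w_i(\boldsymbol v)=\sum_\mu p_i(\mu|\boldsymbol v)w_i^\mu,\qquad Y(\boldsymbol v)=\sum_i\big(w_i^{v_i}-\bar w_i(\boldsymbol v)\big).$$

Given $\boldsymbol v\sim p$, draw $\nu_j\sim p_j(\cdot|\boldsymbol v)$ independently. Write $\boldsymbol v^j=\boldsymbol v^{j\to\nu_j}$ and $d_j=w_j^{\nu_j}-w_j^{v_j}$.

**Lemma 2. Conditional fluctuations.** *For every function $f$,*

$$2\,\mathbb E[Yf]=\mathbb E\sum_jd_j\big(f(\boldsymbol v^j)-f(\boldsymbol v)\big). \tag{A4}$$

*Moreover, $\mathbb EY=0$ and $\mathbb EY^2\le K^2s^2$.*

*Proof.* The pair $(\boldsymbol v,\boldsymbol v^j)$ is exchangeable, and $d_j$ changes sign under the exchange. The $j$th term on the right is therefore $-2\mathbb E[d_jf(\boldsymbol v)]=2\mathbb E[(w_j^{v_j}-\bar w_j)f]$. This proves Eq. (A4).

Taking $f=1$ gives $\mathbb EY=0$. Taking $f=Y$ gives

$$2\,\mathbb EY^2=\mathbb E\sum_jd_j^2-\mathbb E\sum_{i\ne j}d_j\big(\bar w_i(\boldsymbol v^j)-\bar w_i(\boldsymbol v)\big).$$

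Passing from $\boldsymbol v$ to $\boldsymbol v^j$ adds $z_{ij}=\hat r_{ij}(\boldsymbol v)(\mathbf 1_{\nu_j}-\mathbf 1_{v_j})$ to $\psi_i$. Along this exponential tilt, the second derivative of $\bar w_i$ is the joint third cumulant of $(w_i,z_{ij},z_{ij})$. Its modulus is at most $s_i\mathrm{Var}(z_{ij})\le s_i|z_{ij}|^2/2$. Thus

$$\big|\bar w_i(\boldsymbol v^j)-\bar w_i(\boldsymbol v)-u_i\cdot z_{ij}\big|\le\tfrac14s_i|z_{ij}|^2,$$

where $u_i^\mu=p_i(\mu|\boldsymbol v)(w_i^\mu-\bar w_i)$ satisfies $|u_i|\le s_i/2$.

The linear terms form a bilinear expression in $\hat r(\boldsymbol v)$, so

$$\Big|\sum_{i,j}d_j\,u_i\cdot z_{ij}\Big|\le B\cdot\frac s2\cdot\sqrt2\,s .$$

For the remainders, Eq. (1) gives $\sum_i|z_{ij}|^2\le2B^2$. It also gives $\sum_j|z_{ij}|^2\le2qB^2$, because the $q\times N$ matrix with columns $z_{ij}$ has operator norm at most $\sqrt2B$. By the Schur test, $\sum_{i,j}s_is_j|z_{ij}|^2\le2\sqrt qB^2s^2$. Altogether,

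$$2\,\mathbb EY^2\le\Big(1+\frac B{\sqrt2}+\frac{\sqrt q\,B^2}{2}\Big)s^2\le2\sqrt q\,B^2s^2 .\qquad∎$$

## Appendix B: Proof of the Likelihood Certificate

If $\delta=0$, then $\pi=p$ and there is nothing to prove. We assume $\delta>0$.

### 1. Choosing the Mutations

Fix $i$ and the colors of the other sites, and write $F_\mu=F(\boldsymbol v^{i\to\mu})$. Define

$$\ell(\mu)=\sum_\nu p_i(\nu)\operatorname{sgn}(F_\mu-F_\nu),\qquad\vartheta=\min(1,e_i/4),\qquad Q_i=p_i\,(1+\vartheta\ell).$$

We have $|\ell|\le1$, $\mathbb E_{p_i}\ell=0$ and $\mathbb E_{p_i}[\ell F]=e_i/2$. Hence $Q_i$ is a probability vector with $Q_i\le2p_i$, and its reflection $\bar Q_i=2p_i-Q_i$ is also a probability vector. Neither depends on $v_i$.

Since $\mathrm{KL}(Q_i\|p_i)\le\mathbb E_{p_i}(\vartheta\ell)^2\le\vartheta^2$, the gain at site $i$ satisfies

$$\Gamma_i:=\mathbb E_{Q_i}F-\mathbb E_{p_i}F-\mathrm{KL}(Q_i\|p_i)\ge\frac{\vartheta e_i}2-\vartheta^2\ge\frac1{16}\min(e_i,e_i^2). \tag{B1}$$

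### 2. A Variational Bound

Let $I$ be as in Lemma 1. Given $\boldsymbol v$, form $\boldsymbol v'$ by redrawing each site $i\in I$ independently from $Q_i(\cdot|\boldsymbol v)$. We write $\mathbb E'$ for the average over $I$ and $\boldsymbol v'$ at fixed $\boldsymbol v$. The failure of additivity is measured by

$$\Delta(\boldsymbol v)=t\sum_i\mathbb E_{\mu\sim Q_i}\big[g(\boldsymbol v^{i\to\mu})-g(\boldsymbol v)\big]-\mathbb E'\big[g(\boldsymbol v')-g(\boldsymbol v)\big].$$

For fixed $I$ and $\boldsymbol v$, Gibbs' variational inequality with the trial measure $\prod_{i\in I}Q_i$ gives

$$-\ln\pi(\boldsymbol v_I|\boldsymbol v_{I^c})=\ln\!\!\sum_{\boldsymbol u:\,\boldsymbol u_{I^c}=\boldsymbol v_{I^c}}\!\!e^{g(\boldsymbol u)-g(\boldsymbol v)}\ge\mathbb E'\big[g(\boldsymbol v')-g(\boldsymbol v)\,\big|\,I\big]+\sum_{i\in I}H(Q_i).$$

By the chain rule for relative entropy, the $p$-average of the left side is at most $H(\boldsymbol v_I|\boldsymbol v_{I^c})+D$. Averaging over $I$ and using Eq. (A3), we obtain

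$$t\sum_i\mathbb E_p\Big[\mathbb E_{Q_i}g(\boldsymbol v^{i\to\mu})-g(\boldsymbol v)+H(Q_i)-H(p_i)\Big]\le D+\tfrac12B^2t^2N+\mathbb E_p\Delta .$$

Under $\mathbb E_p$ we may replace $g(\boldsymbol v)$ by $\mathbb E_{p_i}g(\boldsymbol v^{i\to\mu})$. Also, $g(\boldsymbol v^{i\to\mu})=F_\mu+\ln p_i(\mu)$ up to a term independent of $\mu$. The bracket therefore becomes $\Gamma_i$, and Eq. (B1) yields

$$\frac{\mathcal E}{16}\le\frac\delta t+\frac{B^2t}{2}+\frac{\mathbb E_p\Delta}{tN}. \tag{B2}$$

### 3. The Contribution of One Hidden Unit

For a hidden unit $a$, at fixed $\boldsymbol v$, define

$$\omega_a(z)=\varphi(y_a+z)-\varphi(y_a)-\varphi'(y_a)z\ge0,\qquad X_{ia}=W_{ia}^{v'_i}-W_{ia}^{v_i}.$$

The variables $X_{ia}$ are independent over $i$. Linear terms cancel in $\Delta$, so

$$\Delta=\sum_a\Delta_a,\qquad\Delta_a=\sum_i\mathbb E'\omega_a(X_{ia})-\mathbb E'\omega_a\Big(\sum_iX_{ia}\Big).$$

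Let $Y_a$ be the variable of Lemma 2 with $w_i=W_{ia}$. We also introduce the two drifts and their cost,

$$m_a=\sum_iW_{ia}\cdot(Q_i-\mathbf 1_{v_i}),\qquad\bar m_a=\sum_iW_{ia}\cdot(\bar Q_i-\mathbf 1_{v_i}),\qquad A_a=\omega_a(m_a)+\omega_a(\bar m_a).$$

They satisfy $\sum_i\mathbb E'X_{ia}=tm_a$ and $m_a+\bar m_a=-2Y_a$.

**Lemma 3. Two bounds on nonadditivity.** *Every hidden unit satisfies*

$$\mathbb E_p\Delta_a\le2tKs_a, \tag{B3}$$

$$\Delta_a\le t^2s_a^2\,\big(2+s_a^2+|Y_a|+A_a\big)\quad\text{for every }\boldsymbol v. \tag{B4}$$

*Proof.* We drop the index $a$ and use the elementary bounds

$$0\le\varphi''\le\tfrac14,\qquad|\varphi'''(u)|\le\min\big(\tfrac18,e^{-|u|}\big),\qquad|\varphi''''|\le\tfrac18 .$$

For Eq. (B3), use $Q_i\le2p_i$ and $0\le\omega(z)\le z\omega'(z)$, followed by Eq. (A4) with $f=\varphi'(y)-\frac12$. This gives

$$\mathbb E_p\Delta\le2t\,\mathbb E\sum_id_i\big(\varphi'(y+d_i)-\varphi'(y)\big)=4t\,\mathbb E\big[Y\big(\varphi'(y)-\tfrac12\big)\big]\le2tKs .$$

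For Eq. (B4), let $\tilde X_i=X_i-\mathbb E'X_i$ and $\tilde X=\sum_i\tilde X_i$. Then $\mathbb E'|X_i|\le ts_i$ and $\mathbb E'\tilde X^2\le ts^2$. We split $\Delta$ into three terms.

*Centering.* By convexity and $|\omega'(z)|\le|z|/4$,

$$\sum_i\mathbb E'\big[\omega(X_i)-\omega(\tilde X_i)\big]\le\sum_i\mathbb E'\omega'(X_i)\;\mathbb E'X_i\le\frac{t^2s^2}{4}. \tag{B5}$$

*Adding centered variables.* The function $h(u,x)=\omega(u+x)-\omega(u)-\omega(x)$ vanishes on both axes. Taylor's formula in each variable gives

$$\big|h(u,x)-u\,\partial_uh(0,x)-x\,\partial_xh(u,0)+ux\,\partial_u\partial_xh(0,0)\big|\le\frac{u^2x^2}{32}.$$

For independent centered arguments, the three correction terms have mean zero. Adding the $\tilde X_i$ one at a time, we find

$$\sum_i\mathbb E'\omega(\tilde X_i)-\mathbb E'\omega(\tilde X)\le\frac1{32}\sum_{i<j}\mathbb E'\tilde X_i^2\;\mathbb E'\tilde X_j^2\le\frac{t^2s^4}{64}. \tag{B6}$$

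*Restoring the drift.* By convexity,

$$\mathbb E'\omega(\tilde X)-\mathbb E'\omega(\tilde X+tm)\le t\,|m|\,\big|\mathbb E'\omega'(\tilde X)\big|. \tag{B7}$$

We claim that

$$|\omega'(z)-\varphi''(y)z|\le z^2\min\Big(\frac1{16},\frac1{2|y|}\Big).$$

The first bound follows from $|\varphi'''|\le\frac18$. For the second, if $|z|\ge|y|/2$, the left side is at most $|z|/4\le z^2/(2|y|)$. If $|z|<|y|/2$, it is at most $z^2e^{-|y|/2}/2\le z^2/(2|y|)$. Since $\tilde X$ is centered, the claim implies

$$\big|\mathbb E'\omega'(\tilde X)\big|\le ts^2\min\Big(\frac1{16},\frac1{2|y|}\Big).$$

To bound $|m|$, suppose first that $y\le0$. For $z\ge0$ we have $\omega(z)\ge(y+z)-\ln2-z/2$. Hence $z\le2(\omega(z)+|y|+1)$ for every real $z$. Applying this to $m$ and to $\bar m=-m-2Y$ gives

$$|m|\le2\big(A+|y|+1+|Y|\big).$$

The same bound holds for $y>0$, because $\omega$ is invariant under $(y,z)\to(-y,-z)$.

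The right side of Eq. (B7) is therefore at most $t^2s^2\big[1+(A+1+|Y|)/8\big]$. Adding Eqs. (B5) and (B6) proves Eq. (B4). ∎

### 4. Normalization Limits the Drifts

A single drift $m_a$ can be as large as $s_a\sqrt N$. The next lemma shows that the total cost of the drifts is nevertheless only extensive.

**Lemma 4. Total drift cost.** $\displaystyle\sum_a\mathbb E_pA_a\le N\big(2\ln q+2\delta+\lambda/4\big)$.

*Proof.* Each $y_a$ is an affine function of the one-hot vector $\boldsymbol x$, so $g$ extends to a convex function on $\mathbb R^{Nq}$. The stacked vectors $\boldsymbol Q=(Q_i)_i$ and $\bar{\boldsymbol Q}=(\bar Q_i)_i$ are convex combinations of one-hot vectors. Consequently,

$$g(\boldsymbol Q),\;g(\bar{\boldsymbol Q})\le\max_{\boldsymbol u}g(\boldsymbol u)\le\ln\mathcal Z.$$

It follows that

$$\begin{aligned}\sum_aA_a&=g(\boldsymbol Q)+g(\bar{\boldsymbol Q})-2g(\boldsymbol x)-\nabla g(\boldsymbol x)\cdot(\boldsymbol Q+\bar{\boldsymbol Q}-2\boldsymbol x)\\&\le-2\ln\pi(\boldsymbol v)+2\sum_ib_i\cdot(\mathbf 1_{v_i}-p_i)+2\sum_a\varphi'(y_a)Y_a .\end{aligned}$$

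The first term has mean $2H(p)+2D\le2N(\ln q+\delta)$, and the second has mean zero. By Eq. (A4) and $\varphi''\le\frac14$, we have $2\mathbb E[\varphi'(y_a)Y_a]\le s_a^2/4$. ∎

### 5. Summing over the Hidden Layer

Let $L=\lambda+\ln q+\epsilon$, and choose a threshold $R\ge K$. By Eq. (B3), the units with $s_a>R$ contribute at most $2tKN\lambda/R$ to $\mathbb E_p\Delta$. By Eq. (B4) and Lemmas 2 and 4, the remaining units contribute at most

$$t^2(2+R^2+KR)N\lambda+t^2R^2\sum_a\mathbb E_pA_a\le5t^2R^2NL .$$

Substituting in Eq. (B2), we obtain

$$\frac{\mathcal E}{16}\le\frac\delta t+\frac{K^2t}{2}+5tR^2L+\frac{2KL}{R}.$$

Now take $\theta=(\epsilon/L)^{1/4}\le1$, $t=\theta^3/K^2$ and $R=K/\theta$. The right side equals $8\theta L+\theta^3/2$, which is at most $9\theta L$ because $L\ge\ln2$. This proves Eq. (3). ∎

## Appendix C: From Mutational Effects to Couplings

*Proof of Proposition 1.* Let $\bar e_i=\mathbb E_pe_i$. For each color $\mu$,

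$$\mathbb E_p\big|F(\boldsymbol v^{i\to\mu})-F(\boldsymbol v)\big|\le\bar e_i/\gamma.$$

For any set $V$ of sites, the chain rule gives $p(\boldsymbol v_V|\boldsymbol v_{V^c})\ge\gamma^{|V|}$. Overwriting $V$ with fixed colors therefore turns $p$ into a law bounded by $\gamma^{-|V|}p$.

Take $i\in S$, and pair each $U\not\ni i$ in Eq. (2) with $U\cup\{i\}$. The error in $J_S$ becomes a signed sum of $2^{|S|-1}$ averaged differences of $F$ at site $i$. In each of them, condition on the uniform colors and put $V=(U\cup T)\setminus\{i\}$. The two bounds above show that this term is at most $2\gamma^{-n}\bar e_i$ in modulus, where the factor 2 covers the case $i\in T$. Hence

$$\big|J_S^{\boldsymbol\mu}[\pi;G_T]-J_S^{\boldsymbol\mu}[p;G_T]\big|\le(2/\gamma)^n\,\bar e_i .$$

Call $i$ exceptional if $\bar e_i>\tau':=\tau(\gamma/2)^n$. With $\mathcal E_i=\mathbb E_p\min(e_i,e_i^2)$, we have $\bar e_i\le\sqrt{\mathcal E_i}+\mathcal E_i$. An exceptional site thus has $\mathcal E_i>\tau'^2/4$, so there are at most $4\mathcal EN/\tau'^2$ of them. ∎

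To relate these couplings to the true Hamiltonian, write $\ln p=\text{const}+\sum_V\hat J_V(\boldsymbol v_V)$ in the zero-sum gauge. Call two sites neighbors if they lie in a common $V$ with $\hat J_V\ne0$.

Only sets $V\supseteq S$ contribute to Eq. (2). Thus $J_S[p;G]$ vanishes unless $S$ lies in an interacting set. If $S$ is a maximal interacting set, centering $J_S[p;G]$ in each color index returns $\hat J_S$. For a local $p$ whose maximal couplings are bounded away from zero, thresholding $J_S[\pi;G_\emptyset]$ with $\tau$ small therefore identifies the neighbors of every nonexceptional site $i$.

Finally, the differences of $\ln p$ at site $i$ depend only on $i$ and its neighbors. If $T$ contains these sites and $i\in S$, then $J_S[p;G_T]=\hat J_S$.

## Appendix D: Models with a Factorized Decoder

*Proof of Theorem 2.* The gain in Eq. (B1) equals $\mathrm{KL}(p_i\|\pi_i)-\mathrm{KL}(Q_i\|\pi_i)$. This proves the first inequality.

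For the second, assume $\delta>0$. Fix a set $I$, let $r_i=p_i(\cdot|\boldsymbol v^I)$, and take $0<\tau\le\kappa/2$. Consider the model with a modified decoder,

$$\pi'(\boldsymbol v)=\int\rho(dh)\prod_{i\notin I}k_i(v_i|h)\prod_{i\in I}\big[(1-\tau)k_i(v_i|h)+\tau\,r_i(v_i)\big].$$

It is normalized, because $r_i$ depends only on $\boldsymbol v_{I^c}$. Hence $\mathbb E_p\ln(\pi'/\pi)\le D$.

Let $u_i=r_i(v_i)/k_i(v_i|h)\in[0,1/\kappa]$, and write $\langle\cdot\rangle$ for the posterior average over $h$ given $\boldsymbol v$ under $\pi$. Then

$$\frac{\pi'(\boldsymbol v)}{\pi(\boldsymbol v)}=\Big\langle\prod_{i\in I}\big(1+\tau(u_i-1)\big)\Big\rangle,\qquad\langle u_i\rangle=\frac{r_i(v_i)}{\pi_i(v_i|\boldsymbol v)} .$$

We have $\ln(1+z)\ge z-z^2$ for $z\ge-\frac12$, and $(u_i-1)^2\le u_i/\kappa+1$. Therefore

$$\ln\big(1+\tau(u_i-1)\big)\ge\Big(\tau-\frac{\tau^2}\kappa\Big)(u_i-1)-\frac{2\tau^2}\kappa .$$

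Apply Jensen's inequality to the posterior average, and then use $\langle u_i\rangle-1\ge\ln\langle u_i\rangle$ and $\tau-\tau^2/\kappa\ge\tau/2$. The result is

$$\sum_{i\in I}\mathbb E_p\big[\mathrm{KL}(p_i\|\pi_i)-\mathrm{KL}(p_i\|r_i)\big]\le\frac{2D}\tau+\frac{4\tau|I|}\kappa .$$

Averaging over $I$ of density $t$ and using Eq. (A2),

$$\frac1N\sum_i\mathbb E_p\mathrm{KL}(p_i\|\pi_i)\le\frac{B^2t}2+\frac{2\delta}{t\tau}+\frac{4\tau}\kappa .$$

With $\theta=(B^2\delta/\kappa)^{1/3}$, $t=\theta/B^2$ and $\tau=\kappa\theta/2$, the right side equals $13\theta/2$. ∎

## Appendix E: Regularized Maximum Likelihood

In this appendix, $C_1,C_2,\dots$ depend only on $q,k,d,J_0$.

### 1. A Reference Machine

We use one hidden unit per local pattern, in the spirit of Ref. [19]. Shift each $f_S$ so that $1\le f_S\le J_0+1$. For $S\in\mathcal S$ and $\boldsymbol\mu\in[q]^S$, introduce a unit with input

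$$\varphi^{-1}\big(f_S(\boldsymbol\mu)\big)-w\,\#\{i\in S:v_i\ne\mu_i\}. \tag{E1}$$

Its output is $f_S(\boldsymbol\mu)$ if $\boldsymbol v_S=\boldsymbol\mu$, and lies in $[0,e^{J_0+1-w}]$ otherwise. There are at most $q^kdN$ such units, and all other parameters are set to zero. With $w=\ln(1/\eta)$, this machine $\boldsymbol\Theta_0$ satisfies

$$\mathrm{KL}(p\|\pi_{\boldsymbol\Theta_0})\le C_1\eta N,\qquad\|\boldsymbol\Theta_0\|^2\le C_1N\ln^2(1/\eta). \tag{E2}$$

### 2. Uniform Control of the Sampling Error

Let $\hat{\mathbb E}$ be the sample average, $\bar{\boldsymbol x}=\mathbb E_p\boldsymbol x$ and $\boldsymbol\xi=\boldsymbol x-\bar{\boldsymbol x}$, so that $|\boldsymbol\xi|^2\le2N$. Define

$$\Xi=\sup_{|\boldsymbol u|\le1,\;s\ge0}\big|(\hat{\mathbb E}-\mathbb E_p)(\boldsymbol u\cdot\boldsymbol\xi-s)_+^2\big|,\qquad\varepsilon_M=\sqrt{N\ln^3M/M}.$$

**Lemma 5. Squared hinges.** *If $M\ge\max(N,3)$, then $\mathbb E\,\Xi\le C_2(\varepsilon_M\sqrt\chi+\varepsilon_M^2)$.*

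*Proof.* We follow the chaining argument of Ref. [20], using symmetrization, Dudley's entropy bound and the dual Sudakov inequality [21]. The last states that, for a seminorm $\|\cdot\|_*$ and a standard Gaussian vector $\boldsymbol z$, the Euclidean unit ball is covered by $\exp[O((\mathbb E\|\boldsymbol z\|_*/r)^2)]$ balls of $\|\cdot\|_*$-radius $r$.

Only $s\le\sqrt{2N}$ matters. Write $\boldsymbol u\cdot\boldsymbol\xi-s=\tilde{\boldsymbol u}\cdot\tilde{\boldsymbol\xi}$, with $\tilde{\boldsymbol\xi}=(\boldsymbol\xi,\sqrt{2N})$ and $|\tilde{\boldsymbol u}|\le\sqrt2$. Set $\|\tilde{\boldsymbol u}\|_*=\max_m|\tilde{\boldsymbol u}\cdot\tilde{\boldsymbol\xi}^{(m)}|$.

Every function in the class has sample mean at most $\chi+\Xi$. Since $|z_+^2-z_+'^2|\le(z_++z'_+)|z-z'|$, the empirical $L^2$ distance between two of them is at most $2\sqrt{\chi+\Xi}\,\|\tilde{\boldsymbol u}-\tilde{\boldsymbol u}'\|_*$.

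In the seminorm $\|\cdot\|_*$, the index set has diameter at most $6\sqrt N$. By the dual Sudakov inequality and the volume bound, its covering numbers satisfy

$$\ln\mathcal N(r)\le C_3\min\big\{r^{-2}N\ln M,\;N\ln(1+6\sqrt N/r)\big\}.$$

Using the second bound for $r\le1$ and the first for $r>1$ gives $\int\sqrt{\ln\mathcal N(r)}\,dr\le C_4\sqrt{N\ln^3M}$. Symmetrization and Dudley's bound then yield $\mathbb E\,\Xi\le C_5\varepsilon_M\sqrt{\chi+\mathbb E\,\Xi}$, which implies the claim. ∎

Let $\zeta$ be the largest total variation distance between an empirical one-site marginal and the true one. Hoeffding's inequality gives $\mathbb E\zeta\le C_6\sqrt{\ln(2N)/M}$. Recall that $1\le\chi\le N$. If $C$ in Theorem 3(a) is large enough, then $M\ge N$, and Markov's inequality gives

$$\Xi\le\eta,\qquad\zeta\le\gamma\eta/\chi \tag{E3}$$

with probability at least $1-\alpha$.

### 3. Recovery

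*Proof of Theorem 3(a).* Assume Eq. (E3). For any $\boldsymbol\Theta$, let $\ell=-\mathbb E_p\ln\pi$ and $\hat\ell=-\hat{\mathbb E}\ln\pi$. Expand $g$ around $\bar{\boldsymbol x}$:

$$g(\boldsymbol x)=g(\bar{\boldsymbol x})+\tilde{\boldsymbol b}\cdot\boldsymbol\xi+\mathcal R,\qquad\mathcal R=\sum_a\bar\omega_a(\boldsymbol W_a\cdot\boldsymbol\xi).$$

Here $\bar\omega_a$ is the first-order Taylor remainder of $\varphi$ at $\bar y_a=c_a+\boldsymbol W_a\cdot\bar{\boldsymbol x}$. Thus $\mathcal R\ge0$ and $\mathbb E_p\mathcal R\le\chi\|\boldsymbol W\|^2/8$.

For $z\ge0$,

$$\bar\omega_a(z)=\tfrac12\varphi''(\bar y_a)z_+^2+\tfrac12\int_0^\infty\varphi'''(\bar y_a+s)(z-s)_+^2\,ds,$$

and a mirror formula holds for $z\le0$. Since $\int|\varphi'''|=\frac12$, the coefficients in the two formulas have total absolute mass at most $\frac12$. Hence $|(\hat{\mathbb E}-\mathbb E_p)\mathcal R|\le\Xi\|\boldsymbol W\|^2/2$.

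The linear term satisfies $|\hat{\mathbb E}\,\tilde{\boldsymbol b}\cdot\boldsymbol\xi|\le\zeta\sum_i\operatorname{osc}\tilde b_i$. From $\ln\mathcal Z\ge\max g$, $\mathcal R\ge0$ and $\bar x_i^\mu\ge\gamma$, we also have

$$\ell\ge\max_{\boldsymbol v}\tilde{\boldsymbol b}\cdot\boldsymbol\xi-\mathbb E_p\mathcal R\ge\gamma\sum_i\operatorname{osc}\tilde b_i-\frac{\chi\|\boldsymbol W\|^2}{8}.$$

Combining these bounds with Eq. (E3) gives, simultaneously for all $\boldsymbol\Theta$,

$$|\hat\ell-\ell|\le\eta\,\ell+\tfrac58\eta\|\boldsymbol\Theta\|^2 .$$

Comparing a near-maximizer $\boldsymbol\Theta$ with $\boldsymbol\Theta_0$, we obtain

$$(1-\eta)\ell(\boldsymbol\Theta)+\tfrac38\eta\|\boldsymbol\Theta\|^2\le(1+\eta)\ell(\boldsymbol\Theta_0)+2\eta\|\boldsymbol\Theta_0\|^2+\eta N .$$

Now insert $\ell=H(p)+D$, the bound $H(p)\le N\ln q$, and Eq. (E2). This gives $\delta\le C_7\eta\ln^2(1/\eta)$ and $\lambda\le C_7\ln^2(1/\eta)$. Theorem 1 completes the proof. ∎

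### 4. Memorization

*Proof of Theorem 3(b).* Let $\boldsymbol u_1,\dots,\boldsymbol u_r$, with $r\le M$, be an orthonormal basis of the span $V$ of the one-hot samples. Fix $\beta>0$ and set $w^2=4\beta/N^2$. For each $j$, take $N^2$ pairs of hidden units with weights $\pm w\boldsymbol u_j$ and no biases. This uses at most $2MN^2\le N^3$ units for large $N$, and $\|\boldsymbol\Theta\|^2\le8\beta M$.

We have

$$\frac{y^2}4-\frac{y^4}{96}\le\varphi(y)+\varphi(-y)-2\ln2\le\frac{y^2}4 .$$

After dropping a constant, it follows that $g\le\beta N-\beta\operatorname{dist}(\boldsymbol x,V)^2$ everywhere, while $g\ge\beta N-\beta^2/6$ on the samples. Therefore

$$\hat\ell\le\frac{\beta^2}6+\ln\sum_{\boldsymbol v}e^{-\beta\operatorname{dist}(\boldsymbol x,V)^2}.$$

Let $\boldsymbol z$ be a centered Gaussian vector in $V$ with variance $\beta$ in each direction. Gaussian integration gives

$$e^{-\beta\operatorname{dist}(\boldsymbol x,V)^2}\le(1+2\beta^2)^{M/2}\,e^{N/(2\beta)}\;\mathbb E\,e^{-\beta|\boldsymbol x-\boldsymbol z|^2}.$$

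At each site, at most one vector $\mathbf 1_\mu$ is closer than $1/\sqrt2$ to $z_i$. Hence $\sum_{\boldsymbol v}e^{-\beta|\boldsymbol x-\boldsymbol z|^2}\le(1+qe^{-\beta/2})^N$. Letting $\beta\to\infty$ slowly enough shows that $\sup\mathcal L_\eta\ge-o(N)$.

Since $\hat\ell\ge0$, every $\boldsymbol\Theta$ within $o(N)$ of the supremum has $\|\boldsymbol\Theta\|^2=o(N)$. A double difference of $g$ at sites $i,j$ is at most $\frac14\sum_as_{ia}s_{ja}$ in modulus. For distinct $i,j\in S$, this gives

$$|J_S^{\boldsymbol\mu}|\le2^{|S|-5}\sum_a(s_{ia}^2+s_{ja}^2).$$

The sum over $S\in\mathcal S$ with $|S|\ge2$ is at most $2^{k-5}d\lambda N=o(N)$. ∎

## Appendix F: Constructing Good Fits with Wrong Couplings

We prove the four parts of Theorem 4 in turn. If $\pi\propto p\,e^{f}$, then $D=\ln\mathbb E_pe^f-\mathbb E_pf$.

For (a) and (b), let $\Phi$ be $\ln(p'/p)$ centered under $p$. Choose $A\to\infty$ with $\sqrt{\mathrm{Var}_p\Phi}\ll A\ll N$. Changing $n$ sites changes $\Phi$ by $O(n)$. Each coupling under consideration is a sum of boundedly many averaged differences between configurations within Hamming distance $n$ of $\boldsymbol v\sim p$. It therefore suffices to show that such differences of $\ln(\pi/p')$ have mean modulus $o(1)$, uniformly.

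### 1. Two Hidden Layers

Let $\pi\propto p\,e^{\Psi(\Phi)}$, where $\Psi(z)=\varphi(z+A)-\varphi(z-A)$. Since $0\le\Psi\le2A$, we have $D\le2A=o(N)$.

Moreover, $0\le1-\Psi'(z)\le\min(1,2e^{|z|-A})$. The differences of $\ln(\pi/p')=\Psi(\Phi)-\Phi+\text{const}$ are therefore bounded, and they are $o(1)$ when $|\Phi(\boldsymbol v)|\le A/2$. By Chebyshev's inequality, this event has probability $1-o(1)$.

It remains to write $\ln\pi$ as a network. For $|S|\le k$ and $w=\ln(4q^k)$, consider the functions

$$\varphi\big(-w\,\#\{i\in S:v_i\ne\mu_i\}\big),\qquad\boldsymbol\mu\in[q]^S.$$

Their matrix of values is strictly diagonally dominant, so they form a basis of the functions on $[q]^S$. Take as first layer these units for all interaction sets of $p$ and $p'$ and for all single sites.

Both $E=\sum_Sf_S$ and $\Phi\pm A$ are combinations of these $O(N)$ units with bounded coefficients. The additive constants are $O(N)$ and can be spread over the single sites. Up to a constant,

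$$\ln\pi=\varphi(E)-\varphi(-E)+\varphi(\Phi+A)-\varphi(\Phi-A),$$

which is a second layer of four units. This proves (a).

### 2. RBMs without a Weight Bound

Let $\pi\propto p\,e^{\Phi-\Phi^2/(2A)}$. Then

$$D\le\frac A2+\frac{\mathrm{Var}_p\Phi}{2A}=o(N).$$

The differences of $\ln(\pi/p')$ are $O\big((|\Phi(\boldsymbol v)|+1)/A\big)$, which has mean $o(1)$.

Up to a constant, $\ln\pi$ is a sum of $O(N^2)$ bounded terms, each involving at most $2k$ sites. The units of Eq. (E1), with $w=3\ln N$, reproduce it up to a constant with uniform error $O(1/N)$. This proves (b).

For (c), use spins $\sigma_i=\pm1$, and take $p$ uniform, $\Phi=\sum_i\sigma_i$ and $\sqrt N\ll A\ll N$. Two units with inputs $\pm w(\sigma_i-\sigma_j)$ contribute

$$\text{const}-\sigma_i\sigma_j\ln\cosh w. \tag{F1}$$

Choosing $\ln\cosh w=1/A$ for every pair realizes $-\Phi^2/(2A)$ exactly, with $w^2=O(1/A)$. Thus $\lambda=O(N/A)$ and $\delta=O(A/N)$. However, $e_i=|1-A^{-1}\sum_{j\ne i}\sigma_j|$ tends to 1 in $L^2$, so $\mathcal E\to1$.

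### 3. Uniform Backgrounds

Let the spins be independent under $p$, with mean $\frac12$. Put $m=N^{-1}\sum_i\sigma_i-\frac12$ and $z_l=\sigma_{2l-1}+\sigma_{2l}$ for $l\le N/2$. For a small constant $\varepsilon>0$, let $\pi\propto p\,e^f$ with

$$f=\sum_l\big[\varphi(z_l+\varepsilon m)-\varphi(z_l)-\varepsilon m\,\mathbb E_p\varphi'(z_l)\big].$$

The coefficient of $\sigma_{2l-1}\sigma_{2l}$ in $\varphi(z_l+c)$ is

$$j(c)=\tfrac14\ln\big[1+(2\cosh2-2)\varphi''(c)\big],$$

which is positive and strictly decreasing in $|c|$. Each term $-\varphi(z_l)$ is therefore realized by Eq. (F1) and visible biases. Each term $\varphi(z_l+\varepsilon m)$ is a hidden unit with $s_a=O(1)$. Hence $\pi$ is an RBM with $\lambda=O(1)$.

Let $U=\sqrt N\,m$ and $U'=N^{-1/2}\sum_l\big[\varphi'(z_l)-\mathbb E_p\varphi'(z_l)\big]$. Taylor's formula gives

$$|f|\le\varepsilon|UU'|+\varepsilon^2U^2/16.$$

By Hoeffding's inequality, $U$ and $U'$ are sub-Gaussian uniformly in $N$. For small $\varepsilon$, it follows that $\mathbb E_pe^{|f|}=O(1)$, and so $D=O(1)$.

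Under the uniform measure, $m\to-\frac12$. The dependence of $m$ on two given spins contributes only $O(1/N)$ to their double difference. The zero-sum coupling of each pair $(2l-1,2l)$ therefore tends to $j(-\varepsilon/2)-j(0)\ne0$, although $p$ has no interactions. This proves (d). ∎
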